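# OPTIMAL SELECTION OF CANDIDATE DRUGS UNDER GENERAL DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pharmaceutical research team must repeatedly choose between taking another candidate drug from a known lead series and opening a new series. Charalambous and Gittins (2008) proved that a cyclic policy is optimal when there are infinitely many series, there is no feedback from clinical trials, and discounting is exponential. We allow in their model any twice continuously differentiable discount function $D$ with $D'<0$ and $D(\infty)=0$, and ask which policy structures are optimal whatever the times needed to find first and backup compounds. Never returning to an earlier series has this property if and only if $-D'$ is log-convex. Equalizing the numbers of compounds from the productive series before opening another has it if and only if $-D'$ is log-concave. Cyclic policies have it only in the exponential case. The sufficiency results follow from threshold theorems which allow series of different observed types and, in the log-concave case, finitely many series.

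*Keywords:* Pharmaceutical research; resource allocation; obsolescence; nonexponential discounting; semi-Markov decision process

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40; 91B32

## 1. Introduction

Few of the compounds which enter clinical trials reach the market, so a research project usually has to supply several. Each such *development compound* (DC), or candidate drug, comes from a family of chemically related molecules called a *lead series* (LS). A backup from a familiar LS is found quickly, but may share a defect with its predecessors. A new LS spreads this risk at the price of a delay. The right choice depends on how the value of a drug falls with the date of its discovery. That fall reflects obsolescence as well as the cost of capital, and need not be exponential.

Yu and Gittins [11] built a detailed model of such a project, including obsolescence. Charalambous and Gittins [3] called it Model 1 and solved two simplifications of it. Their main result, Theorem 4 of [3], concerns their Model 3, which has infinitely many LS and exponential discounting. It states that some optimal policy is cyclic, taking a fixed number of DCs from one LS after another. They suggested that switching back to an earlier LS would also be unnecessary in Model 1, and that with finitely many LS there would be a second phase in which the LS are used in rotation. Qu and Gittins [9] later studied forwards induction policies for candidate drug selection, and found that they perform well but are not always optimal.

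Several general results are close to the cyclic theorem. Banks and Sundaram [1] showed that discarded arms need not be recalled in a geometrically discounted bandit with infinitely many a priori identical arms. Luby *et al.* [7] showed that restarting a randomized algorithm at a fixed cutoff minimizes its expected running time. Nash [8] extended index theory, for which see [5], to rewards which interact multiplicatively. All these results use stationarity, and the index theorem generally fails without geometric discounting (see [2, Chapter 6]).

In this paper we find how far the conclusion of [3] extends beyond the stationary case. A cyclic policy has two features: it never switches back, and it uses the productive LS equally. We show that each feature survives for a large class of discount functions, and we identify both classes exactly among smooth, strictly decreasing functions. We know of no earlier characterization of either kind. The use of adjacent interchanges follows [3]. We also use the monotone case of optimal stopping [4] and the single sign change argument of total positivity [6], proving what is needed in each case.

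## 2. Aims

We continue the numbering of models in [3]. The aim is always to maximize the *total expected discounted reward* (TEDR), evaluated at time 0.

**Model 4.** There are $m$ untried LS, where $1\le m\le\infty$. Actions are carried out one at a time, without pauses.

A *search* of an untried LS takes time $t_1$ and reveals its *type*. Types are independent and identically distributed on a countable set, and each type is *barren* or *productive*. A barren LS gives no DC. A productive LS gives one DC at the end of its search, and can then give any number of *backups*. Each backup takes time $t_2$, where $0<t_2<t_1$.

The therapeutic target is achievable with probability $b>0$, independently of the types. If it is not achievable, no DC succeeds. If it is, then given the types the productive LS have independent unobserved *qualities* in $[0,1]$, with arbitrary distributions depending on their types. Given the qualities, DCs succeed independently, each with probability equal to the quality of its LS. A search yields a successful DC with positive probability. Successes are not observed during the project.

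The $(n+1)$th successful DC, if found at time $t$, is worth $\lambda^nVD(t)$, where $0<\lambda<1$, $V>0$, and
$$D(t)=\int_t^\infty w(u)\,du .$$
The *discount density* $w$ is positive, continuous, and integrable on $[0,\infty)$.

**Model 3′.** This is Model 4 with two types. An LS is productive with probability $p\in(0,1)$ and barren with probability $q=1-p$. A productive LS has quality $\alpha\in(0,1]$ with probability $c\in(0,1)$, and quality 0 otherwise.

Model 3 of [3] is Model 3′ with $m=\infty$ and $D(t)=e^{-\gamma t}$.

A *policy* chooses each action as a function of the earlier actions and the observed types. These determine the elapsed time, and the same policy may be started at any date. Randomization only averages the rewards of such policies, so we omit it. We distinguish three properties.

- A policy *never switches back* if each backup comes from the LS searched most recently.
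- A policy is *balanced* if, whenever it starts a search, all the productive LS found so far have supplied equal numbers of DCs.
- A policy is *cyclic* if it never switches back and takes a fixed number of DCs from every productive LS.

**Theorem 1.** *Consider Model 3′ with $m=\infty$ and $w$ continuously differentiable, and fix all the parameters other than $t_1$ and $t_2$.*

(i) *There is, for every $t_1>t_2>0$, an optimal policy which never switches back if and only if $w$ is log-convex.*

(ii) *There is, for every $t_1>t_2>0$, a balanced optimal policy if and only if $w$ is log-concave.*

(iii) *There is, for every $t_1>t_2>0$, a cyclic optimal policy if and only if $w$ is exponential.*

The density is log-convex when the discount rate is an unobserved positive random variable with finite mean. An example is $D(t)=(1+\mu t)^{-\nu}$. It is log-concave for the accelerating obsolescence $D(t)=e^{-\gamma t-\nu t^2}$. Here $\mu,\nu,\gamma>0$.

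In Section 3 we express the reward as a cost and calculate the effect of moving a backup. Sections 4.1 and 4.2 give threshold theorems for Model 4, with no differentiability assumption on $w$. Section 4.3 gives the converses. Section 5 discusses the scope of the results.

## 3. The values of selection policies

### 3.1. Assumptions and notation

The following notation is used throughout.

- $\tau=t_2$, $\;d(t)=D(t)-D(t+\tau)$, and $\ell(t)=D(t+\tau)-D(t+t_1)$. Both $d$ and $\ell$ are positive.
- For a productive LS with quality $X$, $\phi_n=\mathrm E[(1-(1-\lambda)X)^n\mid\text{type}]$, given that the target is achievable.
- $r_n=\phi_{n+1}/\phi_n$ is the *multiplier* of the $(n+1)$th DC from that LS. By the Cauchy–Schwarz inequality, $\lambda\le r_0\le r_1\le\dots\le1$.
- $Q$ is the multiset $\{r_1,r_2,\dots\}$ of backup multipliers. For a barren LS we put $r_0=1$ and $Q=\emptyset$.
- $\bar r=\mathrm E[r_0]$, averaging over the type. Our assumptions give $\bar r<1$.
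- $\psi(t)$ is the product of the multipliers of the DCs found by time $t$.

### 3.2. Evaluation of expected values

**Lemma 1.** *The TEDR of any policy is*
$$\frac{bV}{1-\lambda}\Big(D(0)-\mathrm E\int_0^\infty\psi(t)w(t)\,dt\Big).$$

*Proof.* Let $Y(t)$ be the number of successful DCs found by time $t$. Their undiscounted value is $V(1-\lambda^{Y(t)})/(1-\lambda)$, and the discounted reward is the integral of this against $w$. The types determine all the actions. Hence, given the types and an achievable target, independence between LS shows that $\lambda^{Y(t)}$ has mean $\psi(t)$. ∎

We therefore minimize the *cost* $\mathrm E\int\psi w$. For a policy started at time $t$, the integral starts at $t$ and $\psi(t)=1$.

A *state* is a triple $(t,m,P)$. Here $m$ counts the remaining untried LS, and the *pool* $P$ is the multiset of multipliers of the backups not yet taken from the LS already searched. We identify a backup with its multiplier. We allow as a pool any union of finitely many nondecreasing sequences, finite or infinite, in $[0,1]$. Thus a nonempty pool has a least member. We write $P+Q$ for a union and $P-x$ for the removal of one copy of $x$.

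It is convenient to relax the problem by letting any member of the pool be taken next. Let $C(t,m,P)$ be the least cost in the relaxed problem. The two kinds of action correspond to the operators
$$A_xf(t)=d(t)+xf(t+\tau),\qquad Sf(t)=D(t)-D(t+t_1)+\mathrm E[r_0f(t+t_1)].$$
In the second, $f$ may depend on the type revealed.

**Lemma 2.** *If $x=\min P$, taking a member $y>x$ is strictly worse than taking $x$. Hence*
$$C(t,m,P)=\min\{A_xC(\cdot,m,P-x)(t),\;SC(\cdot,m-1,P+Q)(t)\}.\tag{1}$$
*Unavailable actions are omitted, and $C=D(t)$ if no action is available. A policy is optimal if and only if it attains this minimum after every history of positive probability.*

*Proof.* Given a policy which starts with $y$, exchange the roles of $x$ and $y$. This never increases $\psi$, and it lowers $\psi$ by $y-x$ on $[t+\tau,t+2\tau)$. It therefore saves at least $(y-x)d(t+\tau)$.

The rest is the usual dynamic programming argument (see [10]). We condition on the first action and iterate, noting that the cost remaining after $n$ actions is at most $D(t+n\tau)\to0$. ∎

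In the original problem the least member of the pool is always the next multiplier of some LS. So the relaxation does not change the least cost, and an optimal policy for the original problem is also optimal for the relaxed one.

**Lemma 3.** *Let $0\le U(t,m,P)\le D(t)$, and for $m\ge1$ put $G(t,m,P)=SU(\cdot,m-1,P+Q)(t)$. Suppose that at each state either $U$ satisfies (1), or $m\ge1$, $P\neq\emptyset$, and, with $x=\min P$,*
$$U(t,m,P)=A_xU(\cdot,m,P-x)(t),\qquad A_xG(\cdot,m,P-x)(t)\le G(t,m,P).$$
*Then $U=C$.*

*Proof.* At a state of the second kind,
$$(U-G)(t,m,P)\le x\,(U-G)(t+\tau,m,P-x).$$
On iterating, either we reach a state of the first kind, where $U\le G$, or we bound the left-hand side by $D(t+n\tau)$ for every $n$. Thus $U\le G$, and $U$ satisfies (1) everywhere. Iterating (1) now gives $|U-C|\le D(t+n\tau)$ for every $n$. ∎

### 3.3. Interchanges

Direct substitution gives
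$$A_xA_yf(t)-A_yA_xf(t)=(x-y)d(t+\tau),\tag{2}$$
$$A_xSf(t)-SA_xf(t)=\kappa(t,x):=(x-\bar r)d(t+t_1)-(1-x)\ell(t).\tag{3}$$

**Lemma 4.** *Let $\pi$ be a policy which takes $x\in[0,1]$ after $N$ other actions, where $N\le\infty$ is a stopping time. Let $\pi'$ take $x$ first and then carry out the other actions of $\pi$. Suppose the $j$th action of $\pi$ starts at time $u_j$. Put $\chi_j=\kappa(u_j,x)$ if it is a search, and $\chi_j=(x-y)d(u_j+\tau)$ if it is a backup $y$. Then $\sum_j|\chi_j|\le D(0)$ and*
$$\operatorname{cost}(\pi')-\operatorname{cost}(\pi)=\mathrm E\sum_{j\le N}\psi(u_j)\chi_j,\tag{4}$$
*where $\psi$ refers to $\pi$.*

*Proof.* We have $|\chi_j|\le D(u_j+\tau)-D(u_{j+1}+\tau)$, which gives the bound.

Let $\pi_n$ take $x$ after $\min(N,n)$ other actions, so that $\pi_0=\pi'$. The policies $\pi_{j-1}$ and $\pi_j$ differ only on the event $\{N\ge j\}$, which is known at time $u_j$, and there they differ by one adjacent interchange. By (2) and (3), the difference of their costs is $\mathrm E[\mathbf 1\{N\ge j\}\psi(u_j)\chi_j]$. Finally, $\pi_n$ agrees with $\pi$ for at least time $n\tau$, so its cost tends to that of $\pi$. ∎

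The effect of moving $x$ ahead of a search and all the resulting backups smaller than $x$ is
$$\Gamma(t,x)=\kappa(t,x)+\mathrm E\sum_{i\ge1}\phi_i(x-r_i)^+d(t+t_1+i\tau),\tag{5}$$
where the sum is empty for a barren LS. Both $\kappa$ and $\Gamma$ are continuous and strictly increasing in $x$, and $\Gamma(t,0)<0<\Gamma(t,1)$.

For Model 3′ put $\eta=1-(1-\lambda)\alpha$. Then $\phi_n=1-c+c\eta^n$, so that
$$1-r_k=\frac{c\eta^k(1-\eta)}{\phi_k},\qquad \phi_i(r_k-r_i)=(1-r_k)(1-c)(\eta^{i-k}-1).$$
Thus $r_k$ increases strictly to 1. Since $\bar r=q+pr_0$, we obtain $\Gamma(t,r_k)=(1-r_k)\Lambda_k(t)$, where
$$\Lambda_k(t)=p(1-c)\sum_{i=0}^{k-1}(\eta^{i-k}-1)d(t+t_1+i\tau)-q\,d(t+t_1)-\ell(t).\tag{6}$$
When $D(t)=e^{-\gamma t}$, the ratio $\Lambda_k(t)/d(t+t_1)$ equals
$$H_k(\gamma)=p(1-c)\sum_{i=0}^{k-1}(\eta^{i-k}-1)e^{-i\gamma\tau}-q-\frac{e^{\gamma(t_1-\tau)}-1}{1-e^{-\gamma\tau}}.$$
We define $H_k(0)$ by continuity. The sequence $H_k(\gamma)$ is negative at $k=0$ and increases strictly to infinity.

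## 4. Optimal selection policies

### 4.1. Log-convex discount density

#### 4.1.1. Background.

Consider Model 4 with $m=\infty$, and drop $m$ from the notation. Let $w$ be log-convex, so that $w(t+s)/w(t)$ is nondecreasing in $t$ for each $s\ge0$.

Let $J(t)$ be the infimum of the costs of policies which start at time $t$ with an empty pool and never switch back. Define
$$\theta(t)=\frac{J(t)-d(t)}{J(t+\tau)},\qquad\text{so that}\qquad A_xJ(t)-J(t)=(x-\theta(t))J(t+\tau).\tag{7}$$
Let $K(t,P)$ be the infimum of $A_{y_1}\cdots A_{y_n}J(t)$ over all finite selections $y_1,\dots,y_n$ from $P$, with $n\ge0$. Put $G(t,P)=SK(\cdot,P+Q)(t)$.

By (2), and monotonicity in each $y_i$, it suffices in $K$ to select the successive least members $x_1\le x_2\le\cdots$ of $P$. The cost of an infinite run of backups is a limit of the costs of finite runs. It follows that
$$J=SK(\cdot,Q)=G(\cdot,\emptyset).\tag{8}$$

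#### 4.1.2. Optimal policy derivation.

We first show that $\theta$ is nonincreasing, and then that the freedom to switch back has no value.

**Lemma 5.** *The function $J/w$ is nondecreasing, $\theta$ is continuous, and $0<\theta<1$.*

*Proof.* A fixed policy started at $t$ has cost $\int_0^\infty\Psi(s)w(t+s)\,ds$, where $0\le\Psi\le1$ does not depend on $t$. Hence $J/w$ is an infimum of nondecreasing functions. Also $J$ is continuous, because translation is continuous in $L^1$.

Since $J(t)\ge D(t)-D(t+t_1)>d(t)$, we have $\theta>0$. Apply Lemma 4 with $x=1$ and $N=\infty$ to any policy in the definition of $J$. All the terms of (4) are nonnegative, and the first is $(1-\bar r)d(t+t_1)$. Taking infima gives $A_1J(t)-J(t)\ge(1-\bar r)d(t+t_1)>0$, so $\theta<1$. ∎

**Lemma 6.** *Suppose that $\theta$ is nonincreasing on $[t,\infty)$. Then $K(t,P)$ is obtained by taking $x_1,x_2,\dots$ for as long as $x_n<\theta(t+(n-1)\tau)$, passing to the limit if this always holds. Moreover,*
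$$K(t,P)=J(t)\ \text{ if }x_1\ge\theta(t),\qquad K(t,P)=A_{x_1}K(\cdot,P-x_1)(t)\ \text{ if }x_1\le\theta(t).$$

*Proof.* By (7), adding $x_n$ to the selection $x_1,\dots,x_{n-1}$ changes its cost by
$$x_1\cdots x_{n-1}\big(x_n-\theta(t+(n-1)\tau)\big)J(t+n\tau).$$
The bracket is nondecreasing in $n$, and all the assertions follow. ∎

**Lemma 7.** *Suppose that $\theta$ is nonincreasing on $[u_0,\infty)$ and that $x\ge\theta(u_0)$. For every pool $P$, the function*
$$F_P(u)=\frac{A_xK(\cdot,P)(u)-K(u,P)}{w(u+\tau)}$$
*is nonnegative and nondecreasing on $[u_0,\infty)$.*

*Proof.* Since $K(u,P)=\lim_nK(u,\{x_1,\dots,x_n\})$, we may take $P$ to be finite and use induction on its size. For the empty pool,
$$F_\emptyset(u)=(x-\theta(u))\frac{J(u+\tau)}{w(u+\tau)},$$
which is a product of nonnegative nondecreasing functions.

Otherwise let $y=\min P$. As $\theta$ is continuous and monotone, the following three cases define closed intervals, possibly empty, which cover $[u_0,\infty)$. It is enough to prove the assertion on each. In the first two cases $y\le\theta(u_0)\le x$.

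*Case 1: $y\le\theta(u+\tau)$.* By Lemma 6, $K(\cdot,P)=A_yK(\cdot,P-y)$ at both $u$ and $u+\tau$. Hence (2) gives
$$F_P(u)=(x-y)\frac{d(u+\tau)}{w(u+\tau)}+y\,\frac{w(u+2\tau)}{w(u+\tau)}F_{P-y}(u+\tau).$$
Both terms are nonnegative and nondecreasing, by log-convexity and induction.

*Case 2: $\theta(u+\tau)\le y\le\theta(u)$.* Here $K(u+\tau,P)=J(u+\tau)$ and $K(u,P)=A_yJ(u)$. So $F_P(u)=(x-y)J(u+\tau)/w(u+\tau)$, and Lemma 5 applies.

*Case 3: $\theta(u)\le y$.* Here $F_P(u)=F_\emptyset(u)$. ∎

**Lemma 8.** *The function $\theta$ is nonincreasing.*

*Proof.* Suppose first that $w$ is exponential on some interval $[T,\infty)$. There $J$ and $d$ are proportional to $w$, so $\theta$ is constant. We show that monotonicity on $[u_0,\infty)$ implies monotonicity on $[u_1,\infty)$, where $u_1=\max(0,u_0-t_1)$. Finitely many such steps reach 0.

Fix $x\in[\theta(u_0),1]$. Put $s=t_1$ if $x\ge\bar r$, and $s=t_1+\tau$ otherwise. For $t\ge u_1$, equations (3), (7), and (8) give
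$$\frac{(x-\theta(t))J(t+\tau)}{w(t+s)}=-(1-x)\frac{\ell(t)}{w(t+s)}+(x-\bar r)\frac{d(t+t_1)}{w(t+s)}+\frac{w(t+t_1+\tau)}{w(t+s)}\mathrm E[r_0F_Q(t+t_1)].$$
Every term on the right is nondecreasing in $t$. In the first two, an integral of $w$ over times before $t+s$ has a nonpositive coefficient, and an integral over times after $t+s$ has a nonnegative one. For the third we use Lemma 7 and $s\le t_1+\tau$. Consequently,
$$u_1\le t\le t',\quad \theta(u_0)\le x\le\theta(t')\quad\Longrightarrow\quad x\le\theta(t).\tag{9}$$
Taking $t'=u_0$ and $x=\theta(u_0)$ shows that $\theta\ge\theta(u_0)$ on $[u_1,u_0]$. We may therefore take $x=\theta(t')$ in (9) for any $t'\in[u_1,u_0]$. This completes the step.

For general $w$, define $w_T$ by replacing $\log w$ beyond $T>0$ by a supporting line at $T$. Its slope is negative, because $w$ is integrable. Then $w_T$ is log-convex, $w_T\le w$, and $\int|w-w_T|\le D(T)$. The corresponding functions $J$ and $d$ converge as $T\to\infty$. Hence $\theta$ is a pointwise limit of nonincreasing functions. ∎

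**Lemma 9.** *If every member of $P$ is at least $\theta(t)$ then $G(t,P)=J(t)$. If $x=\min P<\theta(t)$ then $A_xG(\cdot,P-x)(t)<G(t,P)$.*

*Proof.* Put $u=t+t_1$. In the first case Lemmas 6 and 8 give $K(u,P+Q)=K(u,Q)$, and (8) applies.

In the second case (3) gives
$$A_xG(\cdot,P-x)(t)-G(t,P)=\kappa(t,x)+\mathrm E[r_0R],\tag{10}$$
where
$$R=A_xK(\cdot,P-x+Q)(u)-K(u,P+Q).$$
We claim that $R$ depends on $P$ only through $x$. Let $y_1\le y_2\le\cdots$ be the members of $Q$ smaller than $x$, and let $n\le\infty$ be their number.

If $n=\infty$, or if $x\ge\theta(u+n\tau)$, then the rule of Lemma 6 selects nothing outside the $y_i$ in either term of $R$. The claim follows in these cases. Otherwise $y_i<x<\theta(u+n\tau)$ for all $i$, and Lemma 6 gives
$$R=A_xA_{y_1}\cdots A_{y_n}K(\cdot,Z)(u)-A_{y_1}\cdots A_{y_n}A_xK(\cdot,Z)(u),$$
where $Z$ is the remaining pool. By (2), this does not depend on $Z$. The claim is proved.

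Thus (10) equals $h(x)=A_xJ(t)-G(t,\{x\})$. Regard $h$ as a function on $[0,1]$. It is convex, since $K(u,Q+\{x\})$ is an infimum of affine functions of $x$. The first part of the lemma and (7) give $h(\theta(t))=0$. Also
$$h(0)\le d(t)-\big(D(t)-D(t+t_1)\big)=-\ell(t)<0.$$
Therefore $h<0$ on $[0,\theta(t))$, as required. ∎

#### 4.1.3. Optimal policy.

**Theorem 2.** *Consider Model 4 with $m=\infty$ and $w$ log-convex. The threshold $\theta$ is nonincreasing. At time $t$, taking the least member $x$ of the pool is optimal if and only if $x\le\theta(t)$, and searching is optimal if and only if $x\ge\theta(t)$.*

*In particular, the following policy, which never switches back, is optimal. Take the next backup from the current LS if it has one with multiplier less than $\theta(t)$, and otherwise search a new LS.*

*Proof.* Apply Lemma 3 with $U=K$. If $P$ is empty, (1) holds by (8). If $x\ge\theta(t)$, then $K=G=J$ at $(t,P)$, and
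$$A_xK(\cdot,P-x)(t)=A_xJ(t)\ge J(t),$$
with equality exactly when $x=\theta(t)$. So (1) holds here also. If $x<\theta(t)$, Lemmas 6 and 9 give the second alternative of Lemma 3.

Hence $K=C$. The strict inequality in Lemma 9, together with $G\ge C$, shows that searching is not optimal when $x<\theta(t)$.

Finally, a backup passed over at time $t$ has multiplier at least $\theta(t)$. It therefore never falls below the threshold, and the stated policy always chooses an optimal action. ∎

**Corollary 1.** *In Model 3′ with $m=\infty$ and $w$ log-convex, this policy takes finite numbers $k_1\ge k_2\ge\cdots$ of DCs from the successive productive LS. After a deterministic time it is cyclic. Its cycle length $k$ satisfies*
$$H_{k-1}(\gamma_\infty)\le0\le H_k(\gamma_\infty),\qquad \gamma_\infty=-\lim_{t\to\infty}t^{-1}\log w(t).$$

*Proof.* An LS whose first DC is found at time $u$ supplies
$$\min\{n\ge1:r_n\ge\theta(u+(n-1)\tau)\}$$
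DCs. This is finite, since $r_n\to1>\theta(0)$. It is nonincreasing in $u$, and so eventually equals a constant $k$.

For large $t$, both $J(t)$ and $J(t+\tau)$ are therefore attained by the cyclic policy of length $k$. For $x=r_{k-1}$ and $x=r_k$, Lemma 4 with $N=\infty$ gives
$$(x-\theta(t))J(t+\tau)=\mathrm E\sum_u\psi(u)\Gamma(u,x),$$
where the sum is over the starting times of searches. For large $t$ the left-hand side is nonnegative when $x=r_k$, and negative when $x=r_{k-1}$ and $k\ge2$. So there are arbitrarily large $u$ with $\Lambda_k(u)\ge0$ and, if $k\ge2$, arbitrarily large $u$ with $\Lambda_{k-1}(u)<0$.

Log-convexity gives $w(u+s)/w(u)\to e^{-\gamma_\infty s}$ locally uniformly in $s$. Hence $\Lambda_j(u)/d(u+t_1)\to H_j(\gamma_\infty)$ for each $j$. Since $H_0<0$, the result follows. ∎

### 4.2. Log-concave discount density

#### 4.2.1. Background.

Now consider Model 4 with any $m\le\infty$, and let $w$ be log-concave. Let $\iota(t)\in(0,1)$ be the unique root of $\Gamma(t,\cdot)$. Like a forwards induction index [5], it is calculated from a single LS and involves no value function.

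Call a policy *prompt* if it takes only least members of the pool, and never searches at a time $t$ when the pool has a member $x\le\iota(t)$.

#### 4.2.2. Optimal policy derivation.

**Lemma 10.** *The function $\iota$ is nondecreasing.*

*Proof.* Fix $x\in[0,1]$ and choose $s$ as in the proof of Lemma 8. In (5), the integrals of $w$ over times before $t+s$ have nonpositive coefficients, and those over later times have nonnegative coefficients. By log-concavity, $\Gamma(t,x)/w(t+s)$ is nonincreasing in $t$. Thus $x\le\iota(t)$ implies $x\le\iota(t')$ for $t'\ge t$. ∎

**Lemma 11.** *From every state there is a prompt optimal policy. Searching at time $t$ is not optimal if $\min P<\iota(t)$.*

*Proof.* Let $U$ be the least cost among prompt policies, and define $G$ as in Lemma 3. Then $U$ satisfies (1), except possibly where $m\ge1$ and $x=\min P\le\iota(t)$. At such a state $U=A_xU(\cdot,m,P-x)$.

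Suppose that at such a state we search and then act promptly. By Lemma 10, we must next take the members of $Q$ smaller than $x$, and then $x$. Suppose instead that we take $x$, search, and then act promptly. We must take the same members of $Q$. If they are finite in number, the two courses reach the same state, and otherwise both are forced for ever. In either case the interchanges in Lemma 4 give
$$A_xG(\cdot,m,P-x)(t)-G(t,m,P)=\Gamma(t,x)\le0.$$
Lemma 3 now gives $U=C$, so the minimum in (1) can always be attained promptly. If $x<\iota(t)$ the displayed inequality is strict, and searching is not optimal. ∎

**Lemma 12.** *If it is optimal to take a backup $x$ at time $t$ and then to search at time $t+\tau$, then $x\le\iota(t)$.*

*Proof.* Suppose that $x>\iota(t)$. By Lemma 2, $x$ is the least member of the pool. By Lemma 11, there is an optimal policy $\pi'$ which takes these two actions and is prompt afterwards.

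Let $\pi$ omit $x$ and perform the other actions of $\pi'$, each a time $\tau$ earlier. It does so until the first time $u$ at which the next action would be either a backup greater than $x$, or a search with $\iota(u)\ge x$. It then takes $x$ and continues as $\pi'$. We show that the sum (4) is positive, contradicting the optimality of $\pi'$.

All the backup terms in (4) are nonnegative. Consider a search term, starting at time $u$ under $\pi$, and put $z=\iota(u)<x$. Just before the corresponding search, the pool of $\pi'$ has no member smaller than $z$. For the first search this is because $x$ was least. For later searches it is because $\pi'$ is prompt and $\iota(u+\tau)\ge z$.

Promptness therefore ensures that the search is followed at once by all the members of $Q$ smaller than $z$. These also appear in (4). Their terms, together with the search term, have conditional expectation at least
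$$\psi(u)\big(\Gamma(u,z)+\kappa(u,x)-\kappa(u,z)\big).$$
This is positive, because $\Gamma(u,z)=0$ and $x>z$. The first action of $\pi$ is such a search, so (4) is positive. ∎

#### 4.2.3. Optimal policy.

**Theorem 3.** *Consider Model 4 with $m\le\infty$ and $w$ log-concave. The threshold $\iota$ is nondecreasing. Whenever an optimal policy starts a search at time $t$, it has taken from the earlier LS every backup with multiplier less than $\iota(t)$, and none with multiplier greater than $\iota(t)$.*

*In Model 3′ there is a balanced optimal policy. Whenever it starts a search at time $t$, each productive LS has supplied exactly*
$$k(t)=\min\{k\ge1:\Lambda_k(t)>0\}$$
*DCs. The function $k(t)$ is nondecreasing and does not depend on $m$.*

*Proof.* Lemma 11 shows that no backup smaller than $\iota(t)$ remains. Any backup already taken belongs to a string of consecutive backups which is followed by a search. By Lemma 2 the multipliers are nondecreasing along that string. By Lemmas 10 and 12, the last of them is at most $\iota(t)$.

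A prompt optimal policy has therefore taken exactly the backups with multiplier at most $\iota(t)$. In Model 3′, $r_k>\iota(t)$ is equivalent to $\Lambda_k(t)>0$. ∎

Thus, if $k(t)$ has increased between two searches, this policy has gone back to every earlier productive LS in between.

For exponential discounting we recover Theorem 4 of [3], with an explicit cycle length and for any number of LS. This special case can also be approached through index theory [5], [8].

**Corollary 2.** *In Model 3′ with $D(t)=e^{-\gamma t}$ and $m\le\infty$, let $k$ be the least positive integer with $H_k(\gamma)>0$. It is optimal to take $k$ DCs from each productive LS in succession while untried LS remain. Once none remain, it is optimal to take each DC from a productive LS which has supplied the fewest.*

*Proof.* Take the policy of Theorem 3, for which $k(t)=k$. Lemma 2 gives the last assertion. It remains to exclude an infinite string of backups while an untried LS is available.

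Such a string uses finitely many LS, and $\phi_n\ge1-c$, so $\psi$ has a positive limit. The cost remaining at time $u$, divided by $\psi(u)D(u)$, then tends to 1. A search would make this ratio at most $1-(1-\bar r)e^{-\gamma t_1}$, which is a contradiction. ∎

### 4.3. Other discount densities

#### 4.3.1. Background.

Consider Model 3′ with $m=\infty$, and fix the parameters other than $t_1$ and $t_2$. Suppose that $w$ is continuously differentiable near two times $s_1$ and $s_2$. Put $\gamma(t)=-w'(t)/w(t)$, and suppose that $\gamma(s_1)<\gamma(s_2)$. Either time may come first.

Choose a real $\gamma_0$ and $\delta>0$ such that the intervals $I_j=[s_j,s_j+2\delta]$ are disjoint, $w$ is continuously differentiable on them, and
$$\gamma(t)\le\gamma_0-\delta\ \text{ on }I_1,\qquad \gamma(t)\ge\gamma_0+\delta\ \text{ on }I_2.$$
Write $I_j'=[s_j,s_j+\delta]$. We will choose $t_1$ and $t_2$ so that one particular backup is unattractive in $I_1'$ and attractive in $I_2'$. All constants below are independent of $\varepsilon$.

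#### 4.3.2. Optimal policy derivation.

**Lemma 13.** *There are $k\ge1$ and $c_1>0$ with the following property. For all small $\varepsilon>0$ we can take $t_2=\varepsilon$ and $t_1=\rho\varepsilon$, with $\rho>1$ bounded, so that*
$$\Gamma(t,r_k)>0\ \text{ on }I_1',\qquad\Gamma(t,r_k)\le-c_1\varepsilon^2\ \text{ on }I_2'.$$

*Proof.* Choose $k$ with $p(1-c)(\eta^{-k}-1)>q$. Put $g(v)=-1$ for $v<0$, and
$$g(v)=p(1-c)(\eta^{i-k}-1)-q\mathbf 1\{i=0\}\quad\text{for }i\le v<i+1,\ \ 0\le i<k.$$
Then $g>0$ on $[0,k)$. For small $\varepsilon$ we can choose $\rho>1$ such that
$$\int_{1-\rho}^kg(v)e^{-\gamma_0\varepsilon v}\,dv=0,$$
and $\rho\to1+\int_0^kg$ as $\varepsilon\to0$.

Put $f(u)=e^{\gamma_0u}w(u)$. With $u=t+t_1$, equation (6) becomes
$$\Lambda_k(t)=\varepsilon\int_{1-\rho}^kg(v)w(u+\varepsilon v)\,dv=\varepsilon w(u)\int_{1-\rho}^kg(v)e^{-\gamma_0\varepsilon v}\Big(\frac{f(u+\varepsilon v)}{f(u)}-1\Big)dv.$$
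For $t\in I_j'$ and small $\varepsilon$, all the arguments of $f$ lie in $I_j$. If $j=1$, the bracket has the sign of $v$, and so of $g(v)$. If $j=2$, it has the opposite sign, and for $0\le v\le1$ it is at most $e^{-\delta\varepsilon v}-1$. Both inequalities follow. ∎

**Lemma 14.** *With these choices and $\varepsilon$ small enough, every optimal policy has the following properties after each history of positive probability.*

(a) *From a decision time in $I_1'\cup I_2'$, any string of consecutive backups from at most two LS lasts for time $O(\varepsilon)$.*

(b) *It does not start a backup $y\ge r_k$ at a time in $I_1'$, then search, and then, if the new LS is productive, take its backups $r_1,\dots,r_{k-1}$.*

(c) *Suppose that it starts a search in $[s_2,s_2+\delta/2]$ with some $x\le r_k$ in the pool. Then, with positive probability, it switches back before it next takes a backup equal to $x$, where the latter time may be infinite.*

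*Proof.* (a) From time $u\in I_j'$, the policy which always searches has cost
$$\sum_{n\ge0}\bar r^{\,n}\int_{u+nt_1}^{u+(n+1)t_1}w\;\le\;\frac{t_1\max_{I_j}w}{1-\bar r}+\bar r^{\lfloor\delta/t_1\rfloor}D(0)=O(\varepsilon).$$
Backups from two LS cannot multiply $\psi$ by less than $(1-c)^2$. If they occupy $[u,u+v]$ with $v\le\delta$, the cost is at least $(1-c)^2v\min_{I_j}w$. Hence $v=O(\varepsilon)$.

(b) Suppose that it does so, starting at time $t$. Postpone $y$ until after the other actions listed. By Lemma 4 this saves
$$\kappa(t,y)+p\sum_{i=1}^{k-1}\phi_i(y-r_i)d(t+t_1+i\tau)\ge\Gamma(t,r_k)>0,$$
which is a contradiction.

(c) Suppose not. Apply Lemma 4, from the start of the given search, to bring $x$ to the front. Group each search in (4) with the backups which follow it. These all come from the LS just searched. So a group starting at time $u$ has conditional expectation at most
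$$\psi(u)\Gamma(u,x)\le\psi(u)\Gamma(u,r_k).$$
By (a), there is $c_2>0$ such that the first $n=\lfloor c_2/\varepsilon\rfloor$ groups, so far as they occur, start in $I_2'$. The first contributes at most $-c_1\varepsilon^2$, and the next $n-1$ contribute at most 0.

After $n$ searches, $\psi$ is at most the product of $n$ independent copies of $r_0$. Hence all the later groups together contribute at most $\bar r^{\,n}D(0)$. For small $\varepsilon$ the total is negative, contradicting optimality. ∎

#### 4.3.3. Optimal policy.

**Theorem 4.** *Consider Model 3′ with $m=\infty$, and fix the parameters other than $t_1$ and $t_2$. Suppose that $w$ is continuously differentiable near $s_1$ and $s_2$, with $\gamma(s_1)<\gamma(s_2)$. Then there are $t_1>t_2>0$ for which the following hold.*

(i) *If $s_1<s_2$, every optimal policy switches back with positive probability.*

(ii) *If $s_2<s_1$, no optimal policy is balanced.*

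*Proof.* Choose $t_1$ and $t_2$ as in Lemmas 13 and 14. The histories used below are finite, and have positive probability because $0<p<1$.

(i) Suppose that an optimal policy never switches back. By Lemma 14(a), it starts searches at intervals of $O(\varepsilon)$ throughout $I_1'$ and $I_2'$. Take a history in which the first two searches starting in $I_1'$ are productive.

By Lemma 14(b), one of these two LS is abandoned after supplying $n\le k$ DCs. Its backup $r_n\le r_k$ stays in the pool. The first search in $I_2'$ then contradicts Lemma 14(c).

(ii) Suppose that an optimal policy is balanced. Take a history in which all searches starting before $s_2$ are barren and the next is productive. By Lemma 14(a), another search starts by time $s_2+O(\varepsilon)$. Let $n$ be the number of DCs which the productive LS has then supplied.

Until a backup equal to $r_n$ is taken, Lemma 2 allows only backups smaller than $r_n$. During this period the first productive LS therefore stays at $n$ DCs, and balance ensures that no backup smaller than $r_n$ is left in the pool when a search starts. So the policy does not switch back during this period. Lemma 14(c) now gives $n>k$.

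Continue the history with barren searches until the first search starting in $I_1'$. By Lemma 14(a), this starts by time $s_1+O(\varepsilon)$. Let it be productive. By Lemma 14(a) again, a further search follows within time $O(\varepsilon)$.

By balance, the new LS has by then supplied more than $k$ DCs. So, by Lemma 2, the last backup before the further search is at least $r_k$. If that search is productive, balance and Lemma 2 force the next actions to be its backups $r_1,\dots,r_{k-1}$. This contradicts Lemma 14(b). ∎

*Proof of Theorem 1.* Sufficiency follows from Theorem 2, Theorem 3, and Corollary 2.

If $w$ is not log-convex then $\gamma(t)$ is not nonincreasing, and Theorem 4(i) applies. If $w$ is not log-concave then Theorem 4(ii) applies. A cyclic policy is balanced and never switches back. The property in (iii) therefore forces $\log w$ to be both convex and concave, so that $w$ is exponential. ∎

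## 5. Conclusions

The cyclic policy of Charalambous and Gittins lies at the meeting point of two families of optimal policies. With a log-convex discount density and infinitely many LS, an abandoned LS is never needed again, and in Model 3′ the number of DCs per LS falls to a constant. With a log-concave density and any number of LS, that number is nondecreasing, and all the earlier productive LS are brought up to it before a new one is tried. In both cases the results come from a threshold which also applies to LS of different types.

These findings bear on the two suggestions at the end of [3]. Corollary 2 proves the suggested two-phase form when Model 3 is restricted to finitely many LS. Theorem 4 shows that adding obsolescence alone, for example through the factor $e^{-\nu t^2}$, can make switching back necessary even with infinitely many LS. We make no claim about Model 1 itself, which also involves the allocation of effort between research stages.

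Some questions remain. Theorem 3 fixes the state in which each search starts, but does not give the time at which a round of returns to earlier LS should begin. Theorem 4 uses short, specially chosen action times, and does not measure the loss from forbidding returns. We have not treated finitely many LS with a general log-convex density, or feedback from clinical trials.
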